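# NO CHOICE OF Ω RESCUES BOOTSTRAPPED VALUE-GRADIENT LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask whether the weighting matrix $\Omega_t$ of the algorithm VGL($\lambda$) can always be chosen to make learning with a greedy policy succeed when $\lambda<1$, a case which includes Dual Heuristic Programming (DHP). We prove that it cannot. We construct a continuous-time problem with three state variables, one bounded action and additive noise. On this problem, from almost every initial weight vector, the averaged weight update either fails to converge or converges to a policy that is nearly the *worst* possible from every start state. This holds for every regular positive definite weighting, every $\lambda$ up to any prescribed bound below 1, and every sufficiently expressive vector-valued critic. The cause is that the curl of the critic grows as the magnetic field of a dynamo does. Critics which are gradients of a scalar are proven to have no such bad limits, but for them too the optimum can be unstable under every $\Omega_t$. For these critics we give an explicit stabilising $\Omega_t$, under a bound on the discount factor that cannot in general be improved.

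## 1 INTRODUCTION

In Adaptive Dynamic Programming, an agent with a model of its environment seeks a policy that maximises expected discounted reward. Critic-learning methods approximate the value function and act greedily on the approximation. In a continuous state space the greedy action is determined by the gradient of the value function. DHP [18] and its extension VGL($\lambda$) [6] therefore learn this gradient directly, using the weight update

$$\Delta w\;\propto\;\sum_t\Big(\frac{\partial \widetilde G}{\partial w}\Big)_t\,\Omega_t\,(G'_t-\widetilde G_t).\tag{1.1}$$

Here $\widetilde G$ is the critic, $G'_t$ is a target which bootstraps from the critic when $\lambda<1$, and $\Omega_t$ is a positive definite matrix left to the user. A "DHP-style" critic is a vector-valued approximator. A "GDHP-style" critic is the gradient of a scalar approximator.

Fairbank, Prokhorov and Alonso [6] found an $\Omega_t$ for which VGL(1) with a greedy policy coincides with backpropagation through time (BPTT), and so climbs the total reward. They left the bootstrapped case open, and suggested that a related choice of $\Omega_t$ might serve there.

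Earlier results leave room for that hope. The instabilities found by Werbos [18] concern a fixed policy. Those of Fairbank and Alonso [5] use a greedy policy, but with particular weightings and a specially constructed critic. For value learning with a fixed policy and linear features, a suitable weighting always exists [16, 17]. Positive results for value gradients have assumed an exactly trained critic [7], or discounting strong enough to dominate the Jacobians of the model [2, 3]. You, Molu and Abraham [19] show that a network can converge to a wrong solution of Bellman's equation on an unbounded state space. Our state space is compact, and Bellman's equation has only one solution.

Our main result (Theorem 1) is that the hope fails, and that a richer critic does not help. We give a problem whose optimal policy is to do nothing. An expressive DHP-style critic can come to rest only at the optimum, or at a policy that applies nearly full thrust nearly everywhere. A determinant argument, which is insensitive to $\Omega_t$, shows that the optimum repels almost every run. The bad policy belongs to a critic with *zero* error, and this critic is an attractor (Theorem 2).

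The growth mechanism is borrowed from dynamo theory [1], and our plant is a modified Roberts flow [14]. Our handling of the approximator follows the finite-element analysis of indefinite problems [15].

The paper is arranged as follows. Section 2 defines the algorithm. Section 3 proves the main result for any drift with a certain spectral property, and section 4 exhibits such a drift. Section 5 treats GDHP-style critics, and section 6 concludes.

## 2 VALUE-GRADIENT LEARNING IN CONTINUOUS TIME

As in [6, section 7.4.2], we use continuous time, where the greedy policy is a smooth function of the critic.

### 2.1 Preliminary Definitions

**Control problem:** The state space $\mathbb T$ is a product of $n$ circles. The state obeys $dx=f(x,a)\,dt+\sqrt2\,dW$, and the agent maximises $\mathbb E\int_0^\infty e^{-\beta t}r(x_t,a_t)\,dt$. The discount factor per unit time is $\gamma=e^{-\beta}<1$. Actions lie in a compact set, and $f$, $r$ and their $x$-derivatives are continuous. We assume that

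$$H(x,y)=\max_a\,\big(r(x,a)+y\cdot f(x,a)\big)$$

is smooth and that the maximiser is unique. The optimal value function $V^*$ is the unique smooth solution of $\beta V=\Delta V+H(x,\nabla V)$. We write $G^*=\nabla V^*$.

**Greedy policy:** For a vector field $G$, the greedy action at $x$ is the maximiser for $y=G(x)$. Its drift is $u=H_y(x,G)$, its reward rate is $r_G=H(x,G)-u\cdot G$, and its value function is $V^G=(\beta-\Delta-u\cdot\nabla)^{-1}r_G$.

**Norms:** $\langle X,Y\rangle$ is the mean of $X\cdot Y$ over $\mathbb T$, and $\|\cdot\|_j$ is the norm of the Sobolev space $H^j$. We use the standard estimate

$$\|Y\|_{W^{2,p}}\le C\,\|(\beta-\Delta-v\cdot\nabla)Y\|_{L^p},\qquad 1<p<\infty,\tag{2.1}$$

which follows from $L^p$ regularity, the maximum principle [8] and compactness. The constant depends on $v$ only through a bound on $\sup|v|$, and is locally uniform in $\beta>0$. For $p>n$ the left side controls $\sup|Y|$.

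**Backpropagation operator:** Let $\operatorname{curl}X$ be the antisymmetric matrix with entries $\partial_jX_i-\partial_iX_j$. Define

$$\mathcal L_uX=\Delta X+\nabla(u\cdot X)+(\operatorname{curl}X)\,u.\tag{2.2}$$

In components, $(\mathcal L_uX)_i=\Delta X_i+u\cdot\nabla X_i+\sum_j(\partial_iu_j)X_j$. This operator generates expected backpropagation along trajectories:

$$e^{t\mathcal L_u}X(x_0)=\mathbb E\big[(\partial x_t/\partial x_0)^TX(x_t)\big].$$

It is sectorial with compact resolvent, and $\mathcal L_u\nabla\phi=\nabla(\Delta\phi+u\cdot\nabla\phi)$.

### 2.2 The VGL(λ) Weight Update

Let $\lambda=e^{-\kappa}$ be the bootstrapping parameter per unit time. With time step $h$, the target recursion of [6] is

$$G'_t=h\nabla r_G+e^{-\beta h}\Big(\frac{\partial x_{t+h}}{\partial x_t}\Big)^T\Big(e^{-\kappa h}G'_{t+h}+(1-e^{-\kappa h})G_{t+h}\Big).$$

The terms of order $h$ in its expectation give the equation which we take to define the target:

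$$(\kappa+\beta-\mathcal L_u)\,G'=\nabla r_G+\kappa G.\tag{2.3}$$

If all eigenvalues of $\mathcal L_u$ have real part below $\kappa+\beta$, the solution is unique and is the limit of the expected targets of long truncated trajectories. If $G$ is a gradient, this limit always exists and is the unique gradient solution.

The expected one-step error per unit time is

$$\delta[G]=\nabla r_G+(\mathcal L_u-\beta)G=(\Delta-\beta)G+H_x(x,G)+(u\cdot\nabla)G.\tag{2.4}$$

We write $Z[G]=\delta[G]$ for $\lambda=0$, which is DHP. For $\lambda>0$ we write $Z[G]=G'-G=(\kappa+\beta-\mathcal L_u)^{-1}\delta[G]$.

Let $\widetilde G(x,w)$ be any smooth approximator. Averaging equation 1.1 gives, in learning time $s$,

$$\frac{dw}{ds}=P(w)\,\Big(\Big\langle\frac{\partial\widetilde G}{\partial w_i},\;M\,Z[\widetilde G]\Big\rangle\Big)_i.\tag{2.5}$$

Here $M(x,w)$ is the density of training states multiplied by the mean of $\Omega_t$ given $x_t=x$. Thus $\Omega_t$ may depend on the model, the weights and the whole past, and sampling may be on-policy or off-policy. The matrix $P$ allows for per-weight learning rates or natural gradients. Both $M$ and $P$ are symmetric, positive definite and $C^1$ in $w$.

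**Regular weightings:** The weighting is *$L$-regular* at $w$ if $M\succeq I/L$ and $\|M\|_{W^{1,n+2}}\le L$. For a fixed smooth positive definite $\Omega(x)$ with stationary on-policy sampling, one $L$ serves for all critics and weights. Indeed the density solves $\Delta\rho=\operatorname{div}(u\rho)$ with $u$ bounded, so Harnack's inequality and $L^p$ regularity apply.

**Expressive critics:** Let $S$ be the span of the fields $\partial\widetilde G/\partial w_i$ at $w$. For $0<\varepsilon\le1$, the critic is *$\varepsilon$-expressive* at $w$ if $\widetilde G(\cdot,w)\in S$ and

$$\inf_{Y\in S}\|X-Y\|_1\le\varepsilon\|X\|_2\quad\text{for all }X\in H^2.\tag{2.6}$$

The first condition holds for every network with a linear output layer. The second holds whenever $S$ contains the Fourier modes of frequency at most $1/\varepsilon$. It also holds for a sigmoidal hidden layer with enough suitably spread units [10]. Adding features preserves it.

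### 2.3 Rest Points

**Lemma 1** *Let $w$ be a rest point of equation 2.5 at which the weighting is $L$-regular and the critic $G=\widetilde G(\cdot,w)$ is $\varepsilon$-expressive. Put $F=G$ if $\lambda=0$, and $F=G'$ otherwise. Then*

$$\|F-G\|_0+\|\nabla r_G+(\mathcal L_u-\beta)F\|_{-1}\le C\sqrt\varepsilon\,\big(\sup|\partial r/\partial x|+\|F\|_1\big),$$

*where $C$ depends only on the problem, $\lambda$ and $L$.*

**Proof:** At a rest point, $\langle Y,MZ[G]\rangle=0$ for all $Y\in S$.

If $\lambda>0$, this makes $G$ the $M$-orthogonal projection of $F$ onto $S$. Truncate the Fourier series of $F$ at frequency $\varepsilon^{-1/2}$ and apply equation 2.6 to the truncation. This gives $\|F-G\|_0\le C\sqrt\varepsilon\|F\|_1$. By equation 2.3, the second field to be bounded is $\kappa(F-G)$.

If $\lambda=0$, consider the form $\mathfrak a(X,Y)=\langle MY,(\Lambda-\Delta)X\rangle$ on $H^1$. By the Hölder and Sobolev inequalities it is bounded, and its terms containing $\nabla M$ are of lower order. So it is coercive for a large $\Lambda$ depending on $L$. Put

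$$X=(\Lambda-\Delta)^{-1}\big((\Lambda-\beta)G+H_x(x,G)+(u\cdot\nabla)G\big).$$

Then $\|X\|_2\le C(\sup|\partial r/\partial x|+\|G\|_1)$ and $\delta[G]=(\Lambda-\Delta)(X-G)$. Hence $\mathfrak a(X-G,Y)=0$ for all $Y\in S$. Since $G\in S$, Céa's lemma gives $\|X-G\|_1\le C\varepsilon\|X\|_2$, and this bounds $\|\delta[G]\|_{-1}$. ■

## 3 A FAILURE PROOF FOR VGL(λ) WITH λ < 1

We first build a control problem and prove some lemmas about it. We then determine where learning can stop, and discuss the role of $\Omega_t$.

### 3.1 A Control Problem Built from a Dynamo

**Dynamo drift:** We call a real-analytic vector field $b$ a *dynamo drift* if the following hold.

1. $\mathcal L_b$ has an algebraically simple eigenvalue $\mu>0$, and all its other eigenvalues have smaller real part.
2. Its real eigenfield $E$ and adjoint eigenfield $J$, normalised by $\langle J,E\rangle=1$, are such that $\Theta=(\operatorname{curl}E)^TJ$ is not identically zero.

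The name reflects the fact that, for $n=3$, the curl of $\partial_sX=\mathcal L_bX$ is the magnetic induction equation with velocity $-b$. The fields $E$ and $J$ are analytic by elliptic regularity.

**Lemma 2** *We have $\langle J,\nabla\phi\rangle=0$ for all $\phi$. There is an analytic field $B_0$ with $B_0\cdot E=D$ and $B_0\cdot\Theta=-D$, where $D>0$ almost everywhere.*

**Proof:** Since $\mu>0$, we can put $\psi=(\mu-\Delta-b\cdot\nabla)^{-1}\phi$. Then $\nabla\phi=(\mu-\mathcal L_b)\nabla\psi$, which $J$ annihilates. Next, take

$$D=|E|^2|\Theta|^2-(E\cdot\Theta)^2,\qquad B_0=(|\Theta|^2+E\cdot\Theta)E-(|E|^2+E\cdot\Theta)\Theta.$$

The two identities follow by expansion. As $D$ is analytic and non-negative, it remains to exclude $D\equiv0$. In that case $E$ and $\Theta$ would be parallel, so $(E\cdot J)\Theta=(\Theta\cdot J)E$. The right side vanishes by antisymmetry of the curl. But neither analytic factor on the left is identically zero. ■

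**The problem:** For constants $k,\eta>0$, let $B=kB_0$ and

$$f(x,a)=b(x)+\eta B(x)a,\qquad r(x,a)=-\eta\,c(a),\qquad a\in[-1,1].\tag{3.1}$$

Here $c(a)=\int_0^a\operatorname{arctanh}y\,dy$ is Doya's action cost [4], also used in [6]. It increases with $|a|$ from $0$ to $\ln2$. The greedy action is $a=\tanh(B\cdot G)$, and it satisfies $c(a)\le|B\cdot G|$. Equation 2.4 becomes

$$\delta[G]=(\mathcal L_b-\beta)G+\eta\,\mathcal N(G),\qquad \mathcal N(G)=\nabla\ln\cosh(B\cdot G)+a\,(\operatorname{curl}G)B.\tag{3.2}$$

The best policy is $a\equiv0$, so $V^*=0$ and $G^*=0$. The worst policies have $|a|\equiv1$ and value $V_{\min}=-\eta\ln2/\beta$. We call a critic $G$ **$\zeta$-worst** if

$$V^*(x)-V^G(x)\ge(1-\zeta)\,(V^*(x)-V_{\min})\quad\text{for all }x.$$

We will fix $k$ large and then take $\eta$ small. Until Lemma 7, constants depend only on $b$ and $k$. Define

$$\Psi(z)=-\operatorname{mean}\big(kD\tanh(zkD)\big).$$

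Then $\Psi(0)=0$ and $\Psi'<0$ everywhere.

**Lemma 3** *For any fields $F,G$ and any $z\neq0$, with $a=\tanh(B\cdot G)$,*

$$\big|\langle J,a(\operatorname{curl}F)B\rangle-z\Psi(z)\big|\le C\big(\|F-zE\|_1+\|G-zE\|_0\big).$$

**Proof:** Replacing $F$ by $zE$ costs $C\|F-zE\|_1$, and leaves $-z\operatorname{mean}(kDa)$. Write $a=\tanh(z(kD+d))$ with $d=B\cdot(G-zE)/z$. It now suffices to show that

$$y\,|\tanh(z(y+d))-\tanh(zy)|\le4|d|\quad\text{for }y\ge0.$$

This is clear if $|d|\ge y/2$. Otherwise the mean value theorem bounds the left side by $|zy|\operatorname{sech}^2(zy/2)\,|d|\le2|d|$. ■

**Lemma 4** *For small $\eta$ there are a discount rate $\beta=\mu+\eta\Psi(1)+O(\eta^2)$ and a smooth field $G^\dagger=E+O(\eta)$ with $\delta[G^\dagger]=0$.*

**Proof:** Fix $j>n/2+1$. We solve $\delta[G]=0$ in $H^j$ for $\beta$ and $G\in H^{j+2}$, subject to $\langle J,G\rangle=1$. At $\eta=0$ a solution is $(G,\beta)=(E,\mu)$. The derivative there is $(X,\beta')\mapsto(\mathcal L_b-\mu)X-\beta'E$, on fields with $\langle J,X\rangle=0$. It is invertible because $\mu$ is simple, so the implicit function theorem applies. Pairing equation 3.2 with $J$ gives the expansion of $\beta$. Smoothness follows by elliptic regularity. ■

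We use this $\beta$ from now on. For small $\eta$, it lies below $\mu$ and above the real part of every other eigenvalue of $\mathcal L_b$.

### 3.2 The Possible Limits of Learning

The next lemma places no restriction on the size of the critic.

**Lemma 5** *Let $\eta$ be small, and suppose that*

$$\|F-G\|_0+\|\nabla r_G+(\mathcal L_u-\beta)F\|_{-1}\le\eta^2\|F\|_1,$$

*where $u$ is the greedy drift of $G$. Then either $G=0$ or $\|G-E\|_0\le C\eta$.*

**Proof:** If $F=0$ then $G=0$, so assume $F\ne0$. With $R=\nabla r_G+(\mathcal L_u-\beta)F$, equation 2.2 gives

$$(\mathcal L_b-\mu)F=R+(\beta-\mu)F-\nabla(r_G+\eta aB\cdot F)-\eta a(\operatorname{curl}F)B.\tag{3.3}$$

Since $|a|\le1$ and $|r_G|\le\eta|B\cdot G|$, the right side has $H^{-1}$ norm at most $C\eta\|F\|_1$. Put $z=\langle J,F\rangle$. Simplicity of $\mu$ gives $\|F-zE\|_1\le C\eta\|F\|_1$. For small $\eta$ it follows that $z\ne0$, that $\|F\|_1\le C|z|$, and that

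$$\|F-zE\|_1+\|G-zE\|_0\le C\eta|z|.$$

Now pair equation 3.3 with $J$. By Lemmas 2 and 3,

$$z\,\big(\mu-\beta+\eta\Psi(z)\big)=O(\eta^2|z|).$$

So $\Psi(z)=\Psi(1)+O(\eta)$ by Lemma 4. As $\Psi'<0$, this forces $z=1+O(\eta)$. ■

**Lemma 6** *Given $\zeta>0$, we can choose $k$ so that the following holds for any $C_0$ and all small enough $\eta$. If $\|G/z-E\|_0\le C_0\eta$ for some $|z|\ge\frac12$, then $G$ is $\zeta$-worst.*

**Proof:** We have $V^G-V_{\min}=\eta(\beta-\Delta-u\cdot\nabla)^{-1}(\ln2-c(a))$. By equation 2.1 with $p>n$, this is at most $C'\eta\|\ln2-c(a)\|_{L^p}$. The constant $C'$ is independent of $k$, because $|u|\le\sup|b|+1$ and $\beta$ is near $\mu$ once $\eta$ is small.

Also $|a|\ge\tanh(|kD+d|/2)$, where $d=B\cdot(G/z-E)$ is $O(\eta)$ in $L^2$. Hence, uniformly over such $G$,

$$\limsup_{\eta\to0}\|\ln2-c(a)\|_{L^p}\le\|\ln2-c(\tanh(kD/2))\|_{L^p}.$$

The right side tends to zero as $k\to\infty$, since $D>0$ almost everywhere. ■

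Next fix $\kappa_1>0$, and consider $\kappa\in[\kappa_1,\infty]$. On the half-plane $\operatorname{Re}\sigma\ge\mu+\kappa_1/2$, the resolvent $(\sigma-\mathcal L_b)^{-1}:H^{-1}\to H^1$ is uniformly bounded. By equation 2.2, $\mathcal L_u-\mathcal L_b:H^1\to H^{-1}$ has norm $O(\eta)$ for every critic. So for small $\eta$, no $\mathcal L_u$ has an eigenvalue in this half-plane. All targets then exist, and equation 2.5 is a $C^1$ differential equation.

**Lemma 7** *For each such $\kappa$ and each $L$, the following holds for all small enough $\varepsilon$. If $\widetilde G(\cdot,w)=G^*$, and at $w$ the weighting is $L$-regular and the critic is $\varepsilon$-expressive, then the Jacobian of equation 2.5 at $w$ has a positive real eigenvalue.*

**Proof:** At $G=0$, the error $\delta$ vanishes and has derivative $\mathcal L_b-\beta$. We treat two cases together.

- If $\lambda>0$, let $\mathcal H=L^2$ and $\mathfrak a(X,Y)=\langle MY,X\rangle$.
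- If $\lambda=0$, let $\mathcal H=H^1$ and $\mathfrak a(X,Y)=\langle MY,(\kappa+\beta-\mathcal L_b)X\rangle$. In this case $\kappa\ge\kappa_1$ denotes a finite constant, depending on $L$, which makes $\mathfrak a$ coercive.

Put $\mathcal K=\kappa(\kappa+\beta-\mathcal L_b)^{-1}$. In both cases the derivative of $\langle Y,MZ[G]\rangle$ at $G=0$ in direction $X$ is $-\mathfrak a((I-\mathcal K)X,Y)$.

The operator $\mathcal K$ is compact on $\mathcal H$. Its eigenvalues are $\kappa/(\kappa+\beta-\sigma)$, for the eigenvalues $\sigma$ of $\mathcal L_b$. As $\mu-\kappa<\beta<\mu$, the one with $\sigma=\mu$ is real and greater than 1. It is simple, and all the others have modulus below 1.

Let $\Pi$ be the projection onto $S$ defined by $\mathfrak a(X-\Pi X,Y)=0$ for all $Y\in S$. Since $\mathcal K$ maps $\mathcal H$ boundedly to $H^2$, Céa's lemma and equation 2.6 give $\|\mathcal K-\Pi\mathcal K\|\le C\varepsilon$. So for small $\varepsilon$, the real operator $\Pi\mathcal K$ also has one simple real eigenvalue above 1, and all others of modulus below 1. Its non-zero eigenvalues are those of its restriction to $S$. Therefore, in any basis of $S$, the matrix $T$ of $(I-\Pi\mathcal K)|_S$ has $\det T<0$.

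Let $A$ be the matrix of $\mathfrak a$ in that basis. Coercivity gives $\det A>0$. Let $\Phi$ have as columns the coordinates of the fields $\partial\widetilde G/\partial w_i$, so that $\Phi$ has full row rank. The Jacobian is $-P\Phi^TAT\Phi$, and it has the same non-zero eigenvalues as $-(\Phi P\Phi^T)AT$. Finally,

$$\det\big((\Phi P\Phi^T)AT\big)<0,\tag{3.4}$$

and a real matrix with negative determinant has a negative real eigenvalue. ■

**Theorem 1** *Let $n\ge3$ and $\gamma,\lambda_1,\zeta\in(0,1)$. There is a problem of the form 3.1, with $n$ state variables and discount factor $\gamma$, such that for each $\lambda\in[0,\lambda_1]$ and each $L$ there is an $\varepsilon>0$ with the following property.*

*Take any smooth DHP-style critic, any weighting $M$ and any $P$. For Lebesgue-almost every initial weight vector, if equation 2.5 converges to a point where the weighting is $L$-regular and the critic is $\varepsilon$-expressive, then the limiting critic is $\zeta$-worst.*

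*In particular, with an $L$-regular weighting and an $\varepsilon$-expressive linear critic, almost every run either fails to converge or converges to a $\zeta$-worst critic.*

**Proof:** Stretching space by $\ell$ and time by $\ell^2$ preserves the noise and divides both $\beta$ and $\kappa$ by $\ell^2$. So it suffices to use the $\beta$ of Lemma 4 and to cover all $\kappa\ge\beta\ln\lambda_1/\ln\gamma$. We therefore take $\kappa_1=\mu\ln\lambda_1/(2\ln\gamma)$. Take $b$ from section 4, take $k$ from Lemma 6, and then take $\eta$ small. None of these choices involves $\lambda$, $L$ or the critic.

Given $\lambda$ and $L$, choose $\varepsilon$ so that Lemma 7 applies and so that $C\sqrt\varepsilon\le\eta^2$ in Lemma 1. A limit of equation 2.5 is a rest point, and here $\partial r/\partial x=0$. By Lemmas 1, 5 and 6, the limiting critic is either $\zeta$-worst or exactly $G^*$.

It remains to show that limits of the second kind attract only a null set. We argue as in [12]. By Lemma 7 and the centre-stable manifold theorem, each such point has a neighbourhood in which the forward orbits that never leave lie on a submanifold of positive codimension. Countably many of these neighbourhoods cover all such points. An orbit converging to one of them lies on one of the submanifolds at some integer time. The flow maps are diffeomorphisms onto their images, so the initial points of these orbits form a null set. ■

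### 3.3 The Bad Critic is an Attractor

Theorem 1 restricts where learning can stop. We now show that the bad outcome is reached by a critic which follows its targets exactly, so that $\partial_sG=Z[G]$.

**Theorem 2** *In the problem of Theorem 1, with $\eta$ small enough:*

*(a) For every $\lambda\in[0,1)$, the critic $G^\dagger$ is $\zeta$-worst, has $Z[G^\dagger]=0$ at every state, and is a locally exponentially stable rest point of $\partial_sG=Z[G]$ in $H^j$, for large $j$.*

*(b) For $\lambda=0$, let $G_s$ be a smooth solution with $z=\langle J,G_0\rangle\neq0$ and $\|G_0-zE\|_1\le|z|$. Then $G_s$ is $\zeta$-worst for all large $s$. Such $G_0$ exist arbitrarily close to $G^*$.*

**Proof:** (a) The first two claims follow from Lemmas 4 and 6. Let $u$ be the greedy drift of $G^\dagger$, and let $\mathcal G=\mathcal L_u-\beta$. Both $G^\dagger$ and $\nabla V^{G^\dagger}$ solve $\mathcal GX=-\nabla r_{G^\dagger}$, and they differ by Lemma 2. So $0$ is an eigenvalue of $\mathcal G$. As $\mathcal G$ is an $O(\eta)$ perturbation of $\mathcal L_b-\mu$, this eigenvalue is simple and the others lie uniformly to its left. In particular, targets exist near $G^\dagger$ for every $\kappa>0$.

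Write $\delta[G]=\nabla(H(x,G))+(\operatorname{curl}G)u+(\Delta-\beta)G$. Its derivative at $G^\dagger$ is $\mathcal G+Q$, where

$$QX=\eta\operatorname{sech}^2(B\cdot G^\dagger)\,(B\cdot X)\,(\operatorname{curl}G^\dagger)B.$$

For complex $|\theta|\le1$, the eigenvalue of $\mathcal G+\theta Q$ near zero is $\theta q+O(|\theta|^2\eta^2)$, where $q=\eta\Psi'(1)+O(\eta^2)$ is real and negative [11]. Hence for small $\eta$,

$$\theta\ne0,\quad\operatorname{Re}\theta\ge|\theta|^2\quad\Longrightarrow\quad\text{all eigenvalues of }\mathcal G+\theta Q\text{ have negative real part.}\tag{3.5}$$

Taking $\theta=1$ settles the spectrum for $\lambda=0$.

For $\lambda>0$, the derivative of $Z$ is $(\kappa-\mathcal G)^{-1}(\mathcal G+Q)$, which is $-I$ plus a compact operator. Suppose it has an eigenvalue $\nu$ with $\operatorname{Re}\nu\ge0$ and eigenfield $X$. With $\theta=1/(1+\nu)$, rearranging gives

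$$(\mathcal G+\theta Q)X=\kappa(1-\theta)X.$$

Here $\operatorname{Re}\theta\ge|\theta|^2$ and $\operatorname{Re}(1-\theta)\ge0$, contradicting 3.5. In both cases the principle of linearised stability [9, section 5.1] completes the proof.

(b) Put $z_s=\langle J,G_s\rangle$, $X_s=G_s-z_sE$ and $\varrho_s=\|X_s\|_1/|z_s|$. Equation 3.2 and Lemmas 2–4 give

$$\frac{d}{ds}\ln|z|=\eta\big(\Psi(z)-\Psi(1)+O(\eta+\varrho)\big).\tag{3.6}$$

Also $\|\mathcal N(G)\|_0\le C\|G\|_1$. The spectral gap of $\mathcal L_b$ therefore provides $g>0$ and $C_1\ge1$ with

$$\|X_s\|_1\le C_1e^{-gs}\|X_0\|_1+C\eta\int_0^s(s-t)^{-1/2}e^{-g(s-t)}\|G_t\|_1\,dt.$$

While $\varrho\le2C_1$, the rate in equation 3.6 is $O(\eta)$. Dividing by $|z_s|$ then gives $\varrho_s\le C_1e^{-gs/2}+C\eta<2C_1$. So this bound holds for all $s$, and eventually $\varrho=O(\eta)$. By equation 3.6, a positive $z$ eventually stays within $O(\eta)$ of 1, and a negative $z$ tends to $-\infty$. Lemma 6 covers both cases. ■

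### 3.4 Notes on the Ω Matrix

- The weighting cannot help because it cannot change the sign in equation 3.4. That sign records that the plant has exactly one mode growing faster than the discount. A positive definite weighting can move eigenvalues, but it cannot change this parity.
- The order of choice matters: the bound $L$ is fixed first, and the critic is then made expressive. For $\lambda>0$ the proofs use only upper and lower bounds on $M$. Theorem 4(b) below treats weightings with no such bounds.
- The matrix of [6] is $H_{yy}$ in continuous time, and has rank one here, so Theorem 1 does not cover it. However, the one-weight critic $wE$ is unstable at the optimum whenever $\langle E,ME\rangle>0$. This includes that matrix, since $B\cdot E=kD$.
- There is no dynamo drift for $n\le2$. For $n=1$ every curl vanishes. For $n=2$ the curl obeys a Fokker–Planck equation and cannot grow in $L^1$, as in the classical anti-dynamo theorems [1].

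## 4 A VORTEX PLANT

### 4.1 Problem Definition

Let $x_1,x_2,x_3$ have periods $2\pi$, $2\pi$ and $2\pi/\alpha$. Put $c_\pm=\cos x_2\pm\cos x_1$ and

$$b=\big(3\alpha\sin x_2,\;\;-3\alpha\sin x_1,\;\;c_++\tau\,c_-\cos(2\alpha x_3)\big).\tag{4.1}$$

This is an array of planar vortices driving a third variable. At $\tau=0$ it is a flow of the type shown by Roberts [14] to be a dynamo. The term in $\tau$ makes the leading eigenvalue simple. For $n>3$ we append coordinates with zero drift.

### 4.2 The Leading Eigenvalue

**Lemma 8** *For suitable small $\alpha,\tau>0$, equation 4.1 defines a dynamo drift.*

**Proof:** We use analytic perturbation theory [11]. First let $n=3$ and $\tau=0$.

*Reduction.* We have $(\mathcal L_bX)_3=(\Delta+b\cdot\nabla)X_3$. By the maximum principle, generalised eigenfields whose eigenvalue has positive real part have $X_3=0$. On fields $e^{im\alpha x_3}(F(x_1,x_2),0)$ with $m\in\mathbb Z$, the operator acts on $F$ as

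$$T_m=\Delta+\alpha U_m-\alpha^2m^2,\qquad U_m=v\cdot\nabla+N+imc_+,$$

where

$$v=(3\sin x_2,\,-3\sin x_1),\qquad N=(\partial_iv_j)=\begin{pmatrix}0&-3\cos x_1\\3\cos x_2&0\end{pmatrix}.$$

Integration by parts gives $|\langle\bar F,NF\rangle|\le C\|F\|_0\|\nabla F\|_0$. Since $\operatorname{div}v=0$, it follows that

$$\operatorname{Re}\langle\bar F,T_mF\rangle\le\alpha^2(C^2/4-m^2)\|F\|_0^2.$$

So only finitely many $m$, independently of $\alpha$, need to be examined.

*Growth.* For these $m$ and small $\alpha$, two eigenvalues of $T_m$ arise from the constant fields, and the others have real part below $-\frac12$. For a constant $e$, the field $U_me=(N+imc_+)e$ has mean zero and is fixed by $-\Delta$. So the first-order perturbation by $U_m$ vanishes, and the second-order one is the Hermitian matrix

$$\operatorname{mean}\big((N+imc_+)^2\big)=3m\begin{pmatrix}0&-i\\i&0\end{pmatrix}-m^2I.\tag{4.2}$$

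The two eigenvalues are therefore $\alpha^2(\pm3m-2m^2)+o(\alpha^2)$. Thus the only eigenvalues of $\mathcal L_b$ with real part at least $\alpha^2/2$ are a simple eigenvalue $\mu_0\sim\alpha^2$ of $T_1$, and its conjugate for $T_{-1}$.

The antilinear map $F\mapsto\operatorname{diag}(1,-1)\bar F(x_1+\pi,\pi-x_2)$ commutes with $T_1$. This is because the change of variables preserves the field $v$ and reverses the sign of $c_+$. Hence $\mu_0$ is real. It is a double semisimple eigenvalue of $\mathcal L_b$, with eigenfields $E_+=e^{i\alpha x_3}(F,0)$ and $E_-=\bar E_+$.

*Splitting.* Let $K$ be the corresponding eigenfield of $T_1^*$, with $\langle\bar K,F\rangle=1$. Let $e=(1,i)/\sqrt2$, the leading eigenvector of equation 4.2 at $m=1$. We may normalise so that

$$F=e_\alpha+\alpha U_1e_\alpha+O(\alpha^2),\qquad K=e'_\alpha+\alpha U_1^*e'_\alpha+O(\alpha^2),$$

where the constants $e_\alpha$ and $e'_\alpha$ tend to $e$.

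On fields with $X_3=0$, the $\tau$-derivative of $\mathcal L_b$ is $c_-\cos(2\alpha x_3)\partial_3$. Its spectral compression to the span of $E_\pm$ has zero diagonal, and off-diagonal entries $\chi=\frac{i\alpha}2\operatorname{mean}(c_-K\cdot F)$ and $\bar\chi$. Now $c_-$ has mean zero and mean square one, and

$$e\cdot(U_1+U_1^*)e=2\,e\cdot Ne=3ic_-.$$

Therefore $\chi=-\frac32\alpha^2+o(\alpha^2)\ne0$.

Fix such an $\alpha$. The double eigenvalue splits into $\mu_0\pm\tau|\chi|+o(\tau)$. For small $\tau>0$ the upper eigenvalue $\mu(\tau)$ is simple and strictly dominant. It is real, because $\mathcal L_b$ is a real operator. This proves condition 1.

The function $\mu(\tau)$ is differentiable and not constant, so we can choose $\tau$ with $\mu'(\tau)\ne0$. By equation 2.2 and the first part of Lemma 2, which uses only $\mu>0$, we have $\mu'(\tau)=\langle\Theta,\partial b/\partial\tau\rangle$. This proves condition 2.

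For $n>3$, the extra components decouple and obey the scalar equation. Non-zero Fourier modes in the extra coordinates shift eigenvalues to the left. So both conditions persist. ■

## 5 GDHP-STYLE CRITICS

A GDHP-style critic has no curl. We show that this removes the bad limits, but does not guarantee that a stabilising $\Omega_t$ exists.

### 5.1 Rest Points are Nearly Optimal

For these critics we require equation 2.6 only for gradient fields $X$. The next result also covers a *corrected DHP* for DHP-style critics, in which $\delta[G]$ is replaced by

$$\delta[G]-(\operatorname{curl}G)u=\nabla(H(x,G))+(\Delta-\beta)G.\tag{5.1}$$

The correction costs one forward and one backward differentiation of the critic per state. The proof uses the ellipticity supplied by the noise, which Mou [13] has exploited for fitted Q-learning.

**Theorem 3** *Take any problem of section 2.1. Use either a GDHP-style critic with any $\lambda\in[0,1]$, or corrected DHP. For each $L$ and all small $\varepsilon$, every $L$-regular, $\varepsilon$-expressive rest point satisfies $\|G-G^*\|_0\le C\sqrt\varepsilon$. Moreover $\sup(V^*-V^G)\to0$ as $\varepsilon\to0$, uniformly over such rest points.*

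**Proof:** For a GDHP-style critic, every field approximated in the proof of Lemma 1 is a gradient, so that lemma still holds. We have $\operatorname{curl}F=0$ and $r_G+u\cdot F=H(x,F)+O(|F-G|)$. Hence

$$\|\nabla(H(x,F))+(\Delta-\beta)F\|_{-1}\le C\sqrt\varepsilon\,(1+\|F\|_1).\tag{5.2}$$

For corrected DHP, the proof of Lemma 1 applied to equation 5.1 gives the same bound with $F=G$.

The field on the left vanishes at $G^*$. So it equals

$$\nabla(v\cdot(F-G^*))+(\Delta-\beta)(F-G^*),$$

where $v$ is an average of $H_y$, and so is bounded. Write $F-G^*=\nabla Y+X$ with $\operatorname{div}X=0$.

The divergence-free part of the displayed field is $(\Delta-\beta)X$, which controls $\|X\|_1$. Its gradient part has potential $(\Delta+v\cdot\nabla-\beta)Y+v\cdot X$. We choose the constant in $Y$ to give this potential mean zero. Then equation 2.1 with $p=2$ controls $\|Y\|_2$. Together these give

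$$\|F-G^*\|_1\le C\sqrt\varepsilon\,(1+\|F\|_1).$$

For small $\varepsilon$ the last term can be absorbed, and the first claim follows.

Finally, $(\beta-\Delta-u\cdot\nabla)(V^*-V^G)=H(x,G^*)-r_G-u\cdot G^*$. This is uniformly bounded, and is also $O(|G-G^*|)$. It therefore tends to zero in every $L^p$ with $p<\infty$, and equation 2.1 gives the second claim. ■

### 5.2 When a Stabilising Ω Exists

Here we use the original discrete-time algorithm of [6], with $\gamma$ and $\lambda<1$ measured per step. Let $x_{t+1}=f(x_t,a_t)+\xi_t$ on $\mathbb T$, with $f,r$ smooth and $\xi_t$ non-degenerate Gaussian. Assume that the optimal action is a unique non-degenerate maximiser, and that the scalar critic equals $V^*$ at $w^*$.

Let $A_t$ be the Jacobian of the optimal closed loop at $x_t$, and define

$$\mathcal AX(x_t)=A_t^T\,\mathbb E[X(x_{t+1})\mid x_t],\qquad \mathcal T_\lambda=(1-\lambda)\sum_{j\ge1}\lambda^{j-1}(\gamma\mathcal A)^j.$$

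Let $\mathcal P_w$ be the greedy transition operator. The expected error is the gradient of $(I-\gamma\lambda\mathcal P_w)^{-1}$ applied to the Bellman residual. At $w^*$ this residual vanishes, and by the envelope theorem its derivative is $\gamma\mathcal P_{w^*}-I$. Also $\nabla\mathcal P_{w^*}=\mathcal A\nabla$. So the mean update, linearised at $w^*$, has the matrix

$$\mathcal J_{ij}=\langle X_i,(\mathcal T_\lambda-I)X_j\rangle_\Omega,$$

where $X_i=\partial\widetilde G/\partial w_i$ and $\langle X,Y\rangle_\Omega=\mathbb E[X(x_t)\cdot\Omega_tY(x_t)]$.

**Theorem 4** *(a) Suppose that $\sum_t\gamma^{2t}\,\mathbb E\|A_{t-1}\cdots A_0\|^2<\infty$ along the stationary optimal trajectory. Let $W_{t+1}$ be a bounded positive definite function of $x_t$, and use the stationary solution of*

$$\Omega_{t+1}=W_{t+1}+\gamma^2A_t\,\Omega_t\,A_t^T.\tag{5.3}$$

*Then $\mathcal J+\mathcal J^T$ is negative definite for every $\lambda<1$ and every smooth GDHP-style critic whose fields $X_i$ are linearly independent.*

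*(b) On the circle of length $2\pi$, take $f=2x+a$ and $r=-a^2/2$, so that (a) applies exactly when $\gamma<\frac12$. Let $\gamma>\frac12$, and let $2\gamma\lambda<1$, so that the target recursion converges. For small enough noise there is a linear GDHP-style critic for which $\mathcal J$ has positive trace under every past-dependent $\Omega_t\ge0$ of finite positive mean. This holds under any sampling distribution, and even if $\Omega_t$ is tuned to the critic.*

Equation 5.3 is a matrix analogue of the emphatic weighting of Sutton, Mahmood and White [16]. For $W_t$ one may take the matrix of [6, eq. 7.13] plus a positive multiple of $I$.

**Proof:** (a) The hypothesis makes $\mathbb E\,\Omega_t$ finite. By conditional Jensen's inequality and stationarity,

$$\|\gamma\mathcal AX\|_\Omega^2\le\mathbb E\big[X(x_{t+1})\cdot\gamma^2A_t\Omega_tA_t^TX(x_{t+1})\big]=\|X\|_\Omega^2-\|X\|_W^2.$$

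So $\gamma\mathcal A$ is non-expansive, and $\|\mathcal T_\lambda X\|_\Omega\le\|\gamma\mathcal AX\|_\Omega$. Hence

$$\langle X,(\mathcal T_\lambda-I)X\rangle_\Omega\le\tfrac12\big(\|\mathcal T_\lambda X\|_\Omega^2-\|X\|_\Omega^2\big)\le-\tfrac12\|X\|_W^2.$$

(b) Here $V^*=0$ and $A_t=2$. For $m=1,\dots,N$ let $p_m=\frac2N(1-\frac m{N+1})$, and define the unit vectors

$$\phi_j(x)=\big(\sqrt{p_m}\,e^{i2^jmx}\big)_{m}\in\mathbb C^N=\mathbb R^{2N}.$$

Non-negativity of the Fejér kernel gives $\phi_j\cdot\phi_{j'}\ge-1/N$. Take as features the $2N$ components of $X=\sum_{0\le j<\ell}\phi_j$. Each is the derivative of a trigonometric polynomial. Since $\Omega_t$ is a scalar, it suffices to make $X\cdot(\mathcal T_\lambda-I)X$ positive at every state.

First omit the noise, so that $\mathcal A\phi_j=2\phi_{j+1}$. Then $(\mathcal T_\lambda-I)X=\sum_jd_j\phi_j$, with absolutely summable coefficients independent of $N$. For $j\ge\ell$ we have $d_j\ge0$. For $j<\ell$,

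$$d_j=(1-\lambda)\sum_{i=1}^j\lambda^{i-1}(2\gamma)^i-1,$$

and this expression increases to $(2\gamma-1)/(1-2\gamma\lambda)>0$. So there are $j_0$ and $d>0$, independent of $\ell$, with $d_j\ge d$ for $j_0\le j<\ell$.

Put $Y=\sum_{j_0\le j<\ell}\phi_j$. Then $|Y|^2\ge\ell-j_0-\ell^2/N$, and

$$X\cdot(\mathcal T_\lambda-I)X\ge d\,|Y|^2-C(1+|Y|)-C_\ell/N.$$

The middle term accounts for $j<j_0$, with $C$ independent of $\ell$ and $N$. The last term accounts for the remaining inner products, whose coefficients are non-negative and summable. Taking $\ell$ large and then $N$ large makes the right side exceed 1 at every state.

Since $2\gamma\lambda<1$, the series for $\mathcal T_\lambda X$ converges uniformly in the state and the noise variance. Positivity therefore survives small noise. ■

## 6 CONCLUSIONS

We have shown that the guarantee which Fairbank, Prokhorov and Alonso obtained at $\lambda=1$ by choosing $\Omega_t$ has no general counterpart for $\lambda<1$. On a smooth three-dimensional problem, an expressive DHP-style critic that converges will almost surely reach a nearly worst policy, under every regular positive definite weighting. Monitoring the expected value-gradient error would not reveal this, since it vanishes at $G^\dagger$.

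The two styles of critic are therefore not interchangeable. A GDHP-style critic, or the correction in equation 5.1, makes all regular expressive rest points nearly optimal. For GDHP-style critics, equation 5.3 stabilises the optimum whenever the discounted Jacobian products used by BPTT are square-summable in mean. Beyond that bound there may be no stabilising weighting.

Our results concern the averaged weight update on periodic state spaces, and Theorems 1–3 are in continuous time. We have not analysed the sampled iteration. Our plant was designed to be a dynamo, and how often applied control problems share that property remains open.

## REFERENCES

1. V. I. Arnold and B. A. Khesin. *Topological Methods in Hydrodynamics*, chapter V. Springer, 1998.
2. A. Bensoussan, J. Han, S. C. P. Yam, and X. Zhou. Value-gradient based formulation of optimal control problem and machine learning algorithm. *eprint arXiv:2103.09280*, 2021.
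3. B. Debes and T. Tuytelaars. Distributional value gradients for stochastic environments. *eprint arXiv:2601.20071*, 2026.
4. K. Doya. Reinforcement learning in continuous time and space. *Neural Computation*, 12(1):219–245, 2000.
5. M. Fairbank and E. Alonso. The divergence of reinforcement learning algorithms with value-iteration and function approximation. In *Proc. IJCNN*, pages 3070–3077, 2012.
6. M. Fairbank, D. Prokhorov, and E. Alonso. Approximating optimal control with value gradient learning. In *Reinforcement Learning and Approximate Dynamic Programming for Feedback Control*, pages 142–161. Wiley-IEEE Press, 2013.
7. S. Ferrari and R. F. Stengel. Model-based adaptive critic designs. In *Handbook of Learning and Approximate Dynamic Programming*, pages 65–96, 2004.
8. D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, second edition, 1983.
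9. D. Henry. *Geometric Theory of Semilinear Parabolic Equations*. Springer, 1981.
10. K. Hornik, M. Stinchcombe, and H. White. Universal approximation of an unknown mapping and its derivatives using multilayer feedforward networks. *Neural Networks*, 3:551–560, 1990.
11. T. Kato. *Perturbation Theory for Linear Operators*, chapters II and VII. Springer, second edition, 1976.
12. J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176:311–337, 2019.
13. W. Mou. Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. *eprint arXiv:2602.06930*, 2026.
14. G. O. Roberts. Dynamo action of fluid motions with two-dimensional periodicity. *Philosophical Transactions of the Royal Society A*, 271:411–454, 1972.
15. A. H. Schatz. An observation concerning Ritz–Galerkin methods with indefinite bilinear forms. *Mathematics of Computation*, 28:959–962, 1974.
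16. R. S. Sutton, A. R. Mahmood, and M. White. An emphatic approach to the problem of off-policy temporal-difference learning. *Journal of Machine Learning Research*, 17(73):1–29, 2016.
17. J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42:674–690, 1997.
18. P. J. Werbos. Stable adaptive control using new critic designs. *eprint arXiv:adap-org/9810001*, 1998.
19. H. You, L. Molu, and I. Abraham. Is Bellman equation enough for learning control? *eprint arXiv:2503.02171*, 2025.
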